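# A SHORT CONVERGENCE PROOF FOR THE CQ METHOD WITH GAN OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Gautam and Vineet on the CQ method for generalized averaged nonexpansive (GAN) operators in Euclidean spaces. If the split feasibility problem has a solution, the iterates converge to one, with no regularity assumption. The convergence is linear if the two operators and two associated pairs of sets are boundedly linearly regular. Both assertions follow from one inequality, obtained by expanding a square and using the convexity of a power function. The GAN exponents are arbitrary positive numbers, and the matrix is any nonzero one.

**Key words:** *CQ method, GAN operator, Landweber transform, linear convergence*

**2020 Mathematical Subject Classification:** *47H09, 47J25*

## 1. Introduction.

Let $B\colon\mathbb R^n\to\mathbb R^m$ be a nonzero linear map, and let $C$ and $Q$ be the fixed point sets of operators $G_1$ on $\mathbb R^n$ and $G_2$ on $\mathbb R^m$. The split feasibility problem asks for a point of
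$$F:=C\cap B^{-1}(Q),$$
where $B^{-1}(Q)$ denotes the preimage. The CQ method, introduced by Byrne [2] for metric projections, seeks such a point by the iteration
$$z_{k+1}=G_1\Big(z_k+\frac{1}{\|B\|^2}B^*(G_2-I)Bz_k\Big),\qquad z_0\in\mathbb R^n. \tag{1}$$

Cegielski, Reich and Zalas [3] derived weak, norm and linear convergence of (1) from corresponding regularity assumptions, for strongly quasi-nonexpansive operators. Their setting covers the GAN operators of Lin and Xu [6] when the exponent is at most $2$. The main theorem of Gautam and Vineet [5, Theorem 7] asserts the same three kinds of convergence for GAN operators of any exponent, with $m=n$, $\|B\|\leqslant1$ and $F\ne\varnothing$. Both papers transfer regularity twice: from $G_2$ to its Landweber transform, and then to the product of that transform with $G_1$. In [5], the GAN property is also transferred twice.

Our proof uses no regularity property of the transform or of the product, and no theorem on compositions. Instead, we bound the progress of each step from below by the residuals of $G_1$ and $G_2$ themselves, to which the hypotheses apply directly. This proves all of [5, Theorem 7], without the bound on $\|B\|$ and without the regularity assumptions in its first two parts. It also avoids three restrictions that occur in the auxiliary results of [5] but not in the statement of that theorem: invertibility of $B$ (Theorem 6), a GAN constant $\mu\geqslant1$ (Proposition 4), and strong quasi-nonexpansiveness (Theorem 2).

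Several ingredients are known. For squared distances, an inequality with these two residuals appears in Moudafi's proof of weak convergence [7]. The compactness argument is the usual one for paracontractions [4]. The passage from an error bound to a linear rate follows Bauschke and Borwein [1]; for the CQ method, see [8] and [3]. The step added here is the convexity argument in Lemma 1, which carries the quadratic estimate to every exponent $p\geqslant2$.

Section 2 contains the definitions, Section 3 proves the lemma, and Section 4 proves the theorem.

## 2. Preliminaries.

In this section, we fix the terminology. Norms are Euclidean, and $d(x,D)$ is the distance from $x$ to the set $D$.

**2.1. Regular sets and operators.**

**Definition 1.** *A pair $\{D_1,D_2\}$ of intersecting closed sets is boundedly linearly regular if for every bounded set $S$ there is $\kappa>0$ such that*
$$d(x,D_1\cap D_2)\leqslant\kappa\max\{d(x,D_1),d(x,D_2)\},\qquad x\in S.$$
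*An operator $G$ with a fixed point is boundedly linearly regular if for every bounded set $S$ there is $\kappa>0$ such that*
$$d(x,\operatorname{Fix}G)\leqslant\kappa\|Gx-x\|,\qquad x\in S.$$

**2.2. Landweber and GAN operators.**

**Definition 2** ([3]). *The Landweber transform of $G\colon\mathbb R^m\to\mathbb R^m$ is*
$$\mathcal L\{G\}:=I+\|B\|^{-2}B^*(G-I)B.$$

**Definition 3** ([6]). *Let $\lambda,\mu>0$. An operator $G$ is $\mu$-GAN with exponent $\lambda$ if, for all $x,y$,*
$$\|Gx-Gy\|^\lambda+\mu\|(G-I)x-(G-I)y\|^\lambda\leqslant\|x-y\|^\lambda. \tag{2}$$

Such an operator is nonexpansive, so it is continuous and its fixed point set is closed. The constant $\mu$ can always be decreased. The exponent can always be increased, as noted in [6]. Indeed, for $p\geqslant\lambda$, raise (2) to the power $\theta=p/\lambda\geqslant1$ and use $a^\theta+b^\theta\leqslant(a+b)^\theta$ for $a,b\geqslant0$. This shows that $G$ is $\mu^{\theta}$-GAN with exponent $p$.

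## 3. Preservation of the GAN inequality.

In this section, we show that for exponents at least $2$, the Landweber transform satisfies (2) with the residual measured before $B^*$ is applied. Thus nothing is lost in the kernel of $B^*$.

**Lemma 1.** *Let $G$ be $\mu$-GAN with exponent $p\geqslant2$, and let $L=\mathcal L\{G\}$. Then, for all $x,y\in\mathbb R^n$,*
$$\|Lx-Ly\|^p+\mu\|w\|^p\leqslant\|x-y\|^p,\quad\text{where}\quad w:=\frac{(G-I)Bx-(G-I)By}{\|B\|}.$$

**Proof.** Put $A=B/\|B\|$, $h=x-y$, $t=\|Ah\|$ and $s=\|Ah+w\|$. Inequality (2) at the points $Bx$ and $By$, divided by $\|B\|^p$, reads
$$s^p+\mu\|w\|^p\leqslant t^p.$$
In particular, $s\leqslant t$. Since $\|A\|=\|A^*\|=1$, we have $a:=\|h\|^2-t^2\geqslant0$ and
$$\|Lx-Ly\|^2=\|h+A^*w\|^2\leqslant\|h\|^2+2\langle Ah,w\rangle+\|w\|^2=a+s^2.$$
The function $\tau\mapsto\tau^{p/2}$ is convex on $[0,\infty)$, so its increment over $[s^2,t^2]$ does not decrease when the interval is shifted to the right by $a$. Hence
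$$\|h\|^p-\|Lx-Ly\|^p\geqslant(a+t^2)^{p/2}-(a+s^2)^{p/2}\geqslant t^p-s^p\geqslant\mu\|w\|^p.\qquad\square$$

**Remark.** As $\|A^*w\|\leqslant\|w\|$, the lemma shows that $L$ is again $\mu$-GAN with exponent $p$. An exponent $\lambda<2$, although not excluded in [5, Section 4], need not be preserved. The operator $G=0$ on $\mathbb R^2$ is $1$-GAN with every exponent, and $B=\operatorname{diag}(0,1)$ gives $L=\operatorname{diag}(1,0)$. Inequality (2) for $L$ at $(1,\varepsilon)$ and $0$ would require $1+\mu\varepsilon^\lambda\leqslant(1+\varepsilon^2)^{\lambda/2}\leqslant1+\varepsilon^2$, which fails for small $\varepsilon>0$. This is why the next proof begins by increasing the exponents.

## 4. Convergence of the CQ method for GAN operators.

In this section, we prove the main theorem. Part (a) contains parts (i) and (ii) of [5, Theorem 7], which assert weak and norm convergence under additional hypotheses. Part (b) contains its part (iii).

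**Theorem 1.** *Let $G_1\colon\mathbb R^n\to\mathbb R^n$ and $G_2\colon\mathbb R^m\to\mathbb R^m$ be GAN operators with exponents $\lambda_1,\lambda_2>0$ and fixed point sets $C$ and $Q$. Let $B\colon\mathbb R^n\to\mathbb R^m$ be linear and nonzero, and suppose that $F=C\cap B^{-1}(Q)\neq\varnothing$. Then every sequence generated by (1) has the following properties.*

*(a) It converges in norm to a point $z_\infty\in F$.*

*(b) If $G_1$, $G_2$ and the pairs $\{\operatorname{im}B,Q\}$ and $\{C,B^{-1}(Q)\}$ are boundedly linearly regular, then there is $q\in(0,1)$ such that, for all $k\geqslant0$,*
$$d(z_{k+1},F)\leqslant q\,d(z_k,F),\qquad\|z_k-z_\infty\|\leqslant2\,d(z_0,F)\,q^k.$$

**Proof.** By Section 2.2, both operators are $\mu$-GAN with exponent $p:=\max\{2,\lambda_1,\lambda_2\}$ for some common $\mu>0$. Let $L=\mathcal L\{G_2\}$ and $u_k=Lz_k$, so that $z_{k+1}=G_1u_k$. Set
$$r_k:=\max\Big\{\|G_1u_k-u_k\|,\ \frac{\|G_2Bz_k-Bz_k\|}{\|B\|}\Big\}.$$
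The definition of $L$ gives $\|u_k-z_k\|\leqslant r_k$.

For $z\in F$, we have $(G_2-I)Bz=0$ and $Lz=z=G_1z$. Adding Lemma 1 at $z_k,z$ to inequality (2) for $G_1$ at $u_k,z$, we obtain
$$\|z_{k+1}-z\|^p+\mu r_k^p\leqslant\|z_k-z\|^p,\qquad z\in F. \tag{3}$$
Thus $\|z_k-z\|$ is nonincreasing and $\sum_k r_k^p<\infty$. In particular, $r_k\to0$, and the sequences $\{z_k\}$, $\{u_k\}$, $\{Bz_k\}$ are bounded.

(a) Some subsequence of $\{z_k\}$ converges to a point $z_\infty$, and $u_k\to z_\infty$ along the same indices. Since $r_k\to0$, continuity gives $G_1z_\infty=z_\infty$ and $G_2Bz_\infty=Bz_\infty$, that is, $z_\infty\in F$. Therefore $\|z_k-z_\infty\|$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero.

(b) Write $a_k\lesssim b_k$ if $a_k\leqslant cb_k$ for all $k$, with $c$ independent of $k$. The regularity of $G_1$ gives
$$d(z_k,C)\leqslant\|z_k-u_k\|+d(u_k,C)\lesssim r_k.$$
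Let $R\colon\operatorname{im}B\to\mathbb R^n$ be a linear right inverse of $B$. For each $y\in Q\cap\operatorname{im}B$, the point $z_k+R(y-Bz_k)$ lies in $B^{-1}(Q)$. This fact, the regularity of $\{\operatorname{im}B,Q\}$ and the regularity of $G_2$ give, in turn,
$$d(z_k,B^{-1}(Q))\leqslant\|R\|\,d(Bz_k,Q\cap\operatorname{im}B)\lesssim d(Bz_k,Q)\lesssim r_k.$$
By the regularity of $\{C,B^{-1}(Q)\}$, there is therefore a constant $K$ with $d(z_k,F)\leqslant Kr_k$ for all $k$. We may take $K^p>\mu$.

Now fix $k$ and let $z$ be a point of the closed set $F$ nearest to $z_k$. By (3),
$$d(z_{k+1},F)^p\leqslant d(z_k,F)^p-\mu r_k^p\leqslant(1-\mu K^{-p})\,d(z_k,F)^p.$$
This is the first estimate, with $q=(1-\mu K^{-p})^{1/p}$. For the same $z$, (3) gives $\|z_\infty-z\|\leqslant\|z_k-z\|$, and so
$$\|z_k-z_\infty\|\leqslant2\|z_k-z\|=2\,d(z_k,F)\leqslant2\,d(z_0,F)\,q^k.\qquad\square$$

**Remark.** Inequality (3) also gives a local rate without any regularity assumption. The steps $\delta_k=\|z_{k+1}-z_k\|$ satisfy $\delta_k\leqslant2r_k$, and they are nonincreasing because $G_1L$ is nonexpansive. Hence $\frac k2\,\delta_k^p\leqslant\sum_{j\geqslant k/2}\delta_j^p\to0$, that is,
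$$\|z_{k+1}-z_k\|=o(k^{-1/p}),\qquad p=\max\{2,\lambda_1,\lambda_2\}.$$
For a common exponent $\lambda\geqslant2$, this is the rate $o(k^{-1/\lambda})$ stated in a separate remark after [5, Theorem 7]. For $\lambda<2$, we claim only $o(k^{-1/2})$.

## References

[1] Bauschke H. H., Borwein J. M. *On projection algorithms for solving convex feasibility problems.* SIAM Rev., 1996, vol. 38, no. 3, pp. 367–426.

[2] Byrne C. *Iterative oblique projection onto convex sets and the split feasibility problem.* Inverse Problems, 2002, vol. 18, pp. 441–453.

[3] Cegielski A., Reich S., Zalas R. *Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators.* Optimization, 2020, vol. 69. DOI: 10.1080/02331934.2019.1598407; arXiv:1812.07450.

[4] Elsner L., Koltracht I., Neumann M. *Convergence of sequential and asynchronous nonlinear paracontractions.* Numer. Math., 1992, vol. 62, pp. 305–319.

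[5] Gautam P., Vineet. *Convergence analysis of CQ methods for solving split feasibility problems involving GAN operators.* Probl. Anal. Issues Anal., 2026. DOI: 10.15393/j3.art.2026.19470.

[6] Lin Y., Xu Y. *Convergence rate analysis for fixed-point iterations of generalized averaged nonexpansive operators.* J. Fixed Point Theory Appl., 2022, vol. 24. DOI: 10.1007/s11784-022-00972-7; arXiv:2108.06714.

[7] Moudafi A. *The split common fixed-point problem for demicontractive mappings.* Inverse Problems, 2010, vol. 26, 055007.

[8] Wang J., Hu Y., Li C., Yao J.-C. *Linear convergence of CQ algorithms and applications in gene regulatory network inference.* Inverse Problems, 2017, vol. 33, 055017.
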